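\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\Order}{\mathrm{O}}
\newcommand{\sd}{\mathbin{\vartriangle}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Collect}{\textsc{Collect}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}

\title{How Much Strictness Is Needed to Find Hidden Submodularity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f$ be a submodular function on an $n$-element set $V$, and let
$g(X)=f(X\sd S)$ for an unknown $S\subseteq V$.
A {\em canonical set} of $g$ is a set $T$ for which $X\mapsto g(X\sd T)$ is submodular.
Nakashima, Yamauchi, Kijima and Yamashita showed that $2n$ values of $g$ suffice to find
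one when $f$ is strictly submodular, and that exponentially many are needed in general.
We call $f$ {\em $t$-strict} if the submodular inequality is strict for all
incomparable $X,Y$ with $|X\sd Y|>t$.
The case $t=1$ is strict submodularity, and the case $t=n-1$ covers every inseparable
submodular function.
This paper determines the randomized query complexity for every $t$. It is
\[
 \Theta\Bigl(n+2^n\Big/\sum\nolimits_{i<(n-t)/2}\tbinom ni\Bigr).
\]
In particular, a zero-error algorithm needs only $(2+o(1))n$ oracle calls in expectation
for $t\le\sqrt{(2-\epsilon)n\ln n}$, and the constant $2$ under the root is best possible.
For deterministic algorithms the corresponding threshold is $t=2\log_2 n$.
We also show that exactly $2n$ calls are needed for strictly submodular functions,
even with randomization.
\end{abstract}

\section{Introduction}
\subsection{Submodular functions with an unknown origin}
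\paragraph{Submodularity.}
Throughout, $V$ is a set of $n\ge2$ elements. For $f\colon 2^V\to\mathbb R$, write
\[
 \Phi_f(X,Y)=f(X)+f(Y)-f(X\cup Y)-f(X\cap Y).
\]
The function $f$ is {\em submodular} if $\Phi_f$ is nonnegative.
It is {\em strictly submodular} if, in addition, $\Phi_f(X,Y)>0$ for all
{\em incomparable} $X,Y$, that is, when neither set contains the other.
A submodular function given by a value oracle can be minimized in polynomial
time~\cite{IFF,Schrijver}.

\paragraph{SD-transformations.}
Let $\sigma_S(X)=X\sd S$, where $\sd$ is the symmetric difference.
Following Nakashima et al.~\cite{NYKY}, we call $f\circ\sigma_S$ the
{\em SD-transformation} of $f$ by $S$.
It only moves the origin of the hypercube, but it usually destroys submodularity.
One therefore wants to recover a suitable origin before running an algorithm for
submodular functions.

\subsection{Strictness at large distance}
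For an integer $1\le t\le n-1$, we say that a submodular function $f$ is {\em $t$-strict} if
\[
 \Phi_f(X,Y)>0\quad\text{for all incomparable $X,Y$ with $|X\sd Y|>t$.}
\]
These classes grow with $t$.
The $1$-strict functions are the strictly submodular ones.
The $(n-1)$-strict functions are the {\em inseparable} ones, namely those with
$\Phi_f(A,V\setminus A)>0$ whenever $\emptyset\ne A\subsetneq V$.

For example, $\varphi(|X|)$ is $t$-strict if $\varphi$ is concave and is not affine on any
interval longer than $t$. So is the cut function of an $(n-t)$-vertex-connected graph,
and so is the sum of a $t$-strict function and any submodular function.
The condition is much weaker than strict submodularity:
when $t/\sqrt n\to\infty$, a $t$-strict function can vanish on almost all of $2^V$.

\subsection{Contribution}
We study the following problem of~\cite{NYKY}.
\begin{problem}\label{prob}
Given a value oracle for $g=f\circ\sigma_S$, where the submodular function $f$ and the set
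$S$ are unknown, find $T\subseteq V$ such that $g\circ\sigma_T$ is submodular.
\end{problem}
A solution is a {\em canonical set} of $g$.
The main algorithmic theorem of~\cite{NYKY} (Theorem~4.2 there) solves the problem with
$2n$ oracle calls when $t=1$.
Their Proposition~4.3 gives a deterministic lower bound of $2^n-2$, on instances with $t=n-1$.
To our knowledge, the range between these two cases has not been studied, and it was not
known whether $2n$ is optimal. Put
\begin{equation}\label{eq:N}
 r=\left\lfloor\frac{n-1-t}{2}\right\rfloor,\qquad
 N=N(n,t)=\frac{2^n}{\sum_{i=0}^{r}\binom ni}.
\end{equation}
Then $N=\Theta\bigl((1+t/\sqrt n)\,e^{t^2/(2n)}\bigr)$ for $t=o(n^{2/3})$, and $N(n,n-1)=2^n$.

Our main result is that the randomized query complexity of Problem~\ref{prob} for
$t$-strict functions is $\Theta(n+N)$, uniformly in $t$
(Theorems~\ref{thm:main}, \ref{thm:N} and~\ref{thm:2n}).
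The algorithm never errs, and it makes $(2+o(1))n$ calls in expectation whenever $N=o(n)$.
Thus the bound of~\cite{NYKY}, including its leading constant, survives when strictness is
dropped for all pairs at distance up to $\sqrt{(2-\epsilon)n\ln n}$.
At $t=\lceil\sqrt{(2+\epsilon)n\ln n}\,\rceil$, already $\Omega(n^{1+\epsilon/2})$ calls are needed.
This answers the question in~\cite[Section~5]{NYKY} of whether canonical sets can be found
efficiently for other classes.

Theorem~\ref{thm:2n} also shows that the complexity for $t=1$ is exactly $2n$, with or
without randomization. For larger $t$, randomization matters.
If $t\to\infty$ and $t=o(n)$, the deterministic complexity lies between
$\max\{2n,2^{t/2}\}$ and $2n+2^{t/2+o(t)}$ (Theorem~\ref{thm:det}).

\subsection{Related works}
\paragraph{Recognizing submodularity.}
For explicitly given sums of pairwise terms, Schlesinger~\cite{Schlesinger} finds label
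orders that make all terms submodular.
In the oracle model, even testing whether a function is close to submodular requires
$2^{\Omega(\sqrt n)}$ queries~\cite{PY}, and $2^{\Order(\sqrt n\log n)}$ suffice~\cite{SV}.
Finding or testing additive decompositions is studied in~\cite{BP,BW}, and for hypergraph
cut functions in~\cite{CL}. These oracle results do not concern the recovery of a hidden origin.

\paragraph{Finding relevant variables.}
Binary search for a relevant variable is classical~\cite{BHL}.
The result closest to our key lemma is a procedure of Chen and
Waingarten~\cite[Section~7]{CW} for Boolean functions, which reuses a point of high
sensitivity to find many influential variables.
Our comparison of the degrees and the stability of the two ends of an edge follows ideas of
Khot, Minzer and Safra~\cite{KMS}.
We need a version for real-valued functions with no logarithmic loss in the number of
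samples, and we prove it in full.

\paragraph{Lower bounds.}
Hiding a set behind a function that is uninformative on balanced queries is a technique of
Feige, Mirrokni and Vondr\'ak~\cite{FMV}.
Graur et al.~\cite{GPRW} prove a $2n$ lower bound for the different problem of submodular
minimization. Our perturbation of coefficients is in the spirit of their cut dimension argument.
Our deterministic adversary is a strict variant of the fact that any values on an antichain
extend to a submodular function~\cite{BK}.

\subsection{Organization}
Section~\ref{sec:pre} explains how a partial solution is extended.
Section~\ref{sec:alg} proves a key lemma and then gives the randomized algorithm.
Section~\ref{sec:lower} proves the matching lower bounds.
Section~\ref{sec:det} treats deterministic algorithms, and Section~\ref{sec:concl} concludes.
One estimate is proved in Appendix~\ref{apx}.

\section{Preliminary: partial solutions and witnesses}\label{sec:pre}
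\subsection{Canonical sets of a $t$-strict function}
The following is a special case of the characterization in~\cite{NYKY}.
\begin{lemma}\label{lem:unique}
If $f$ is $t$-strict, then so is $f\circ\sigma_V$, and the canonical sets of
$f\circ\sigma_S$ are exactly $S$ and $V\setminus S$.
\end{lemma}
\begin{proof}
We have $\Phi_{f\circ\sigma_V}(X,Y)=\Phi_f(V\setminus X,V\setminus Y)$.
For $\emptyset\ne A\subsetneq V$, we have
$\Phi_{f\circ\sigma_A}(A,V\setminus A)=-\Phi_f(A,V\setminus A)<0$.
\end{proof}
In the algorithms we fix $u^*\in V$ and assume $u^*\notin S$.
This is achieved by replacing $(f,S)$ with $(f\circ\sigma_V,V\setminus S)$ if necessary.

\subsection{Extending a partial solution}
For a function $F\colon2^W\to\mathbb R$, a {\em witness} for $v\in W$ is a set
$Z\subseteq W\setminus\{v\}$ with $F(Z\cup\{v\})\ne F(Z)$.
Given $Z,Z'$ with $F(Z)\ne F(Z')$, binary search along a shortest path from $Z$ to $Z'$
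finds a witness for some $v\in Z\sd Z'$ with at most $\lceil\log_2|Z\sd Z'|\rceil$ further
evaluations.

Suppose that we know $T=S\cap C$ for a nonempty set $C\subsetneq V$.
Let $W=V\setminus C$ and
\[
 F_C(Z)=g(Z\cup T)-g(Z\cup(C\setminus T))\qquad(Z\subseteq W).
\]
One evaluation of $F_C$ costs two oracle calls.
\begin{lemma}\label{lem:mono}
Let $f$ be $t$-strict, and let $F^*(Z)=F_C(Z\sd(S\cap W))$.
\begin{enumerate}
\item[(i)] If $Z\subsetneq Z'\subseteq W$, then $F^*(Z)\le F^*(Z')$.
The inequality is strict if $|Z'\setminus Z|+|C|>t$.
\item[(ii)] If $Z$ is a witness for $v$ with respect to $F_C$, then $v\in S$ if and only if
$F_C(Z\cup\{v\})<F_C(Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $F^*(Z)=f(Z)-f(Z\cup C)$, so $F^*(Z')-F^*(Z)=\Phi_f(Z\cup C,Z')$. This gives (i).
Hence $F_C$ is nonincreasing in the elements of $S\cap W$ and nondecreasing in the others,
which gives (ii).
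\end{proof}
Once $|C|\ge t$, the empty set is a witness for every $v\in W$, by (i).
Evaluating $F_C$ at $\emptyset$ and at the singletons then determines $S$ with
$2|W|+2\le2n$ calls. We call this the {\em completion step}.
For $C=\{u^*\}$ it is the algorithm of~\cite{NYKY}.
Our task is to reach $|C|=t$ cheaply.

\subsection{Binomial estimates}
Let $b_m(j)=\binom mj2^{-m}$, and let $\beta_m=\sum_{j\le r}b_m(j)$, so that $\beta_n=1/N$.
We use the following standard consequences of Stirling's formula and Hoeffding's inequality.
There are absolute constants $c_0>0$ and $\kappa\ge1$ such that, for $m\ge1$,
\begin{align}
 &b_m(j)\ge c_0\,m^{-1/2}e^{-\kappa(m-2j)^2/m} &&(0\le j\le m),\label{eq:local}\\
 &c_0\,e^{-\kappa(m-2r)^2/m}\le\beta_m\le e^{-(m-2r)^2/(2m)} &&(m\ge2r).\label{eq:tail}
\end{align}
Set $w=n-2r\in\{t+1,t+2\}$ and $k=\lceil n/w\rceil\le2n/w$. Then
\begin{equation}\label{eq:basic}
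 t<w\le\sqrt{2n\ln N},\qquad \frac1N\le k\,b_n(r).
\end{equation}
The first bound follows from \eqref{eq:tail}.
The second follows by summing a geometric series, since
$b_n(j-1)/b_n(j)\le r/(n-r)\le1-w/n$ for $1\le j\le r$.

\section{Finding a canonical set with randomization}\label{sec:alg}
Sampling may take about $N$ trials to find two different values of $F_C$.
Our bound on this waiting time drops by a constant factor each time $C$ gains about $k$ elements.
We therefore want to obtain about $k$ witnesses for the price of one wait.
Section~\ref{sec:key} provides the tool.

\subsection{Key lemma}\label{sec:key}
Let $H\colon2^R\to\mathbb R$ be an arbitrary function.
An edge of the hypercube $2^R$ is {\em sensitive} if $H$ differs at its ends.
Let $d(Z)$ be the number of sensitive edges at $Z$.
The {\em total influence} $I(H)$ is the average of $d(Z)$.
Equivalently, it is the sum over $v\in R$ of the fraction of edges in direction $v$ that are sensitive.

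A {\em $p$-random} subset contains each element independently with probability $p$.
Let $P=\{2^{-i}\mid i\ge1,\ 2^i<4|R|\}$.

\begin{Algorithm}[$\Collect(H)$]\ 
\begin{enumerate}
\item Draw $X,X'\subseteq R$ uniformly and independently.
If $H(X)=H(X')$, return $\emptyset$.
Otherwise find a witness for some $v$ by binary search, and set $J:=\{v\}$.
\item For each $p\in P$, draw a $p$-random $B_p\subseteq R$, and perform the following
{\em exploration} with $Z=X$ and with $Z=X\sd B_p$.
\begin{quote}
Repeatedly draw a $p$-random $A\subseteq R\setminus J$.
The draw {\em succeeds} if $H(Z\sd A)\ne H(Z)$.
In that case find a witness for some $v\in A$, and add $v$ to $J$.
Stop when the number of draws in this exploration reaches $640(j+1)$, where $j$ is its
current number of successes.
\end{quote}
\item Return $J$ with its witnesses.
\end{enumerate}
\end{Algorithm}

\begin{lemma}\label{lem:key}
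$\Collect(H)$ uses $\Order(1+|J|\log(|R|+1))$ evaluations, and this remains true if it is
interrupted just after adding an element to $J$.
When it is run to the end, $\E|J|\ge c_1I(H)$ for an absolute constant $0<c_1\le1$.
\end{lemma}

Call $Z$ {\em $p$-unstable} if $\Pr[H(Z\sd A)\ne H(Z)]\ge1/20$ for a $p$-random $A\subseteq R$.
Let $\mu_p$ be the fraction of sets that are $p$-unstable.
We first relate these fractions to the total influence.

\begin{lemma}\label{lem:unstable}
$\sum_{p\in P}\mu_p/p\ge I(H)/16$.
\end{lemma}
\begin{proof}
Call $Z$ {\em rich} if it is $p$-unstable for some $p\in P$ with $1/p\ge d(Z)/2$.
It suffices to show that at least a quarter of the sensitive edges have a rich end.
Indeed, we then have $\sum_{Z\text{ rich}}d(Z)\ge\frac18\sum_Zd(Z)$, while
$\sum_p\mu_p/p\ge2^{-|R|}\sum_{Z\text{ rich}}d(Z)/2$.

Orient each sensitive edge away from the end with larger $d$, breaking ties arbitrarily.
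Call $Z$ {\em heavy} if its outdegree is positive and at least $d(Z)/4$.
The other vertices have total outdegree at most $\frac14\sum_Zd(Z)$.
Hence at least half of the sensitive edges leave heavy vertices.

Let $Z$ be heavy, let $D$ be the set of directions of its outgoing edges, and let $s=|D|$.
Choose $p\in P$ with $1/(4s)<p\le1/(2s)$.
For $v\in D$ we have $1/p\ge2s\ge d(Z)/2\ge d(Z\sd\{v\})/2$.
So $Z$, or any of its out-neighbors, is rich if it is $p$-unstable.
If $v\in D$ and $Z_v=Z\sd\{v\}$ is not $p$-unstable, then a $p$-random $A$ satisfies
\begin{align*}
 &\Pr[A\cap D=\{v\},\ H(Z\sd A)=H(Z_v)]\\
 &\quad=\frac p{1-p}\Pr[A\cap D=\emptyset,\ H(Z_v\sd A)=H(Z_v)]
 \ge p\Bigl(1-ps-\frac1{20}\Bigr)\ge\frac{9p}{20}.
\end{align*}
The events on the left are disjoint for different $v$, and each implies $H(Z\sd A)\ne H(Z)$.
If there are at least $s/2$ such $v$, their total probability exceeds $9/160>1/20$, and $Z$ is rich.
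Otherwise at least half of the out-neighbors of $Z$ are rich.
In both cases at least half of the edges leaving $Z$ have a rich end.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Step~2 is reached only with $J\ne\emptyset$, and it makes at most $640(2|P|+|J|)$ draws.
Each binary search adds a new element to $J$. This proves the bound on evaluations.

Fix $p\in P$, and regard $B_p$ as drawn in advance.
Let $\mathcal E$ be the event that $H(X)\ne H(X\sd B_p)$ and that at least one of
$X$ and $X\sd B_p$ is $p$-unstable. Then $\Pr[\mathcal E]\ge\mu_p/20$.
On $\mathcal E$, the value $H(X')$ differs from at least one of $H(X)$ and $H(X\sd B_p)$.
Exchanging $X$ and $X\sd B_p$ preserves both the distribution and $\mathcal E$.
Therefore, with probability at least $\mu_p/40$, Step~2 is reached and performs an
exploration with parameter $p$ at a $p$-unstable set.

In this exploration, as long as $|J|\le1/(40p)$, each draw succeeds with conditional
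probability at least $1/20-p|J|\ge1/40$.
By the Chernoff bound, the probability that it stops with $|J|\le1/(40p)$ is at most
\[
 \sum_{j\ge0}\Pr\bigl[\mathrm{Bin}\bigl(640(j+1),\tfrac1{40}\bigr)\le j\bigr]
 \le\sum_{j\ge0}e^{-2(j+1)}<\frac13.
\]
So the output satisfies $\Pr[|J|>1/(40p)]\ge\mu_p/60$.
The numbers $1/(40p)$, $p\in P$, that are smaller than $|J|$ have sum at most $2|J|$.
Hence $\E|J|\ge\frac1{4800}\sum_p\mu_p/p$, and Lemma~\ref{lem:unstable} finishes the proof.
\end{proof}

\subsection{An algorithm for $t$-strict functions}
\begin{theorem}\label{thm:main}
Let $1\le t\le n-1$, and let $f$ be $t$-strict.
Algorithm~\ref{alg:main} solves Problem~\ref{prob} without error, and its expected number of
oracle calls is at most
\[
 2n+\Order\bigl(N+\sqrt{nN}+t\log n\bigr).
\]
This is $\Order(n+N)$ for all $t$, and it is $(2+o(1))n$ if $N=o(n)$.
\end{theorem}

\begin{Algorithm}\label{alg:main}
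Let $\lambda=\min\{1,\sqrt{N/n}\}$. Set $C:=\{u^*\}$ and $T:=\emptyset$.
While $|C|<t$, perform the following {\em round}, where $W=V\setminus C$ and $F=F_C$.
\begin{enumerate}
\item[(a)] Draw $Z,Z'\subseteq W$ uniformly and independently.
If $F(Z)=F(Z')$, end the round with $J=\emptyset$.
Otherwise find a witness for some $v$, and set $J:=\{v\}$.
\item[(b)] If $k^2\le|W|$, draw a uniform $k^2$-element set $R\subseteq W$, and repeat the
following $\lceil\lambda k\rceil$ times.
Draw a uniform $Y\subseteq R\cap J$, run $\Collect$ on
\[
 A\mapsto F((Z\setminus R)\cup Y\cup A)\qquad(A\subseteq R\setminus J),
\]
and add its output to $J$.
Interrupt this step as soon as the round has found $t-|C|$ elements, and let $J$ consist of them.
\item[(c)] Add $J$ to $C$, and update $T$ by Lemma~\ref{lem:mono}(ii).
\end{enumerate}
Finally, perform the completion step and output the resulting set.
\end{Algorithm}

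\subsection{Progress in one round}\label{sec:round}
Consider a round, and let $m=|W|$ and $\tau=m-2r=w-|C|\ge2$.
Note that $\tau/m=1-2r/m\le w/n$.
Fix the constant $\alpha=1/(8\kappa)$, and call the round {\em wide} if
$\tau\ge\max\{\alpha w,4\sqrt n\}$.
Since $\tau$ never increases, the wide rounds come first. They satisfy
\begin{equation}\label{eq:wide}
 \frac\alpha k\le\frac\tau m\le\frac2k,\qquad k^2\le m,\qquad 8k\le\tau.
\end{equation}
The first pair of inequalities follows from $\alpha w/n\le\tau/m\le w/n$.
The others follow from $k\le2m/\tau\le\sqrt m/2$.

The next lemma says that a monotone function which changes between the middle level and
level $m-r$ has large influence on sufficiently many subcubes.
Its proof is in Appendix~\ref{apx}.

\begin{lemma}\label{lem:subcube}
Assume \eqref{eq:wide} and $k\ge7$.
Let $\mathcal U\subseteq2^W$ be closed under taking supersets, and let $a_j$ be the fraction
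of the $j$-element sets that belong to $\mathcal U$.
Suppose that $a_{\lceil m/2\rceil}\le1/4$ and $a_{m-r}\ge1/2$.
For a uniform $Z\subseteq W$ and an independent uniform $k^2$-element set $R\subseteq W$,
let $h\colon2^R\to\{0,1\}$ be the indicator of $(Z\setminus R)\cup A\in\mathcal U$, and let
$\theta=I(h)/k$. Then $\E[\theta^4]=\Omega(k\,b_m(r))$.
\end{lemma}

\begin{lemma}\label{lem:round}
Condition on the history before a round, and let $J$ be the set that the round would find
without interruption. Then $\Pr[J\ne\emptyset]\ge\beta_m/2$. If the round is wide, then
\[
 \E\min\{|J|,k\}=\Omega\bigl(\min\{1,\lambda k^2b_m(r)\}\bigr).
\]
\end{lemma}
\begin{proof}
The argument uses only equalities between values of $F$ at uniform points and influences on
uniform subcubes. These are unaffected by an SD-transformation or a change of sign.
By Lemma~\ref{lem:mono}(i), we may thus assume that $F$ is nondecreasing, and that
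$F(Z_0)<F(Z_1)$ whenever $Z_0\subset Z_1$, $|Z_0|=r$ and $|Z_1|=m-r$.

Let $y$ be a median of $F$. Every such pair has $F(Z_0)<y$ or $F(Z_1)>y$.
For a uniform such pair, one of the two events has probability at least $1/2$.
Replacing $F$ by $Z\mapsto-F(W\setminus Z)$ if necessary, assume that the second does.
Then $\mathcal U=\{Z\mid F(Z)>y\}$ has $a_{m-r}\ge1/2$.
The densities $a_j$ are nondecreasing, so the measure $\mu$ of $\mathcal U$ satisfies
$\beta_m/2\le\mu\le1/2$.
Step~(a) succeeds with probability at least $2\mu(1-\mu)\ge\mu$, which proves the first claim.

Now let the round be wide.
If $k<7$, the second claim follows from the first.
If $a_{\lceil m/2\rceil}>1/4$, it follows from $\mu\ge1/8$.
Otherwise Lemma~\ref{lem:subcube} applies.
Regard $R$ as drawn in advance, and condition on $R$ and $Z\setminus R$.
This fixes $h$ and $\theta$. Let $\nu$ be the mean of $h$.
Since $h$ is monotone, the Cauchy--Schwarz inequality gives, for a uniform $A\subseteq R$,
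\[
 \theta k=I(h)=2\,\E\bigl[(h(A)-\nu)(2|A|-k^2)\bigr]\le2k\sqrt{\nu(1-\nu)}.
\]
Thus $\theta\le1$, and Step~(a) succeeds with probability at least $\nu(1-\mu)\ge\theta^2/8$.

Consider a call of $\Collect$ that starts with $|J|\le\theta k/2$.
Every edge sensitive for $h$ is sensitive for $F$, and the directions in $J$ contribute at
most $|J|$ to $I(h)$.
So the function passed to $\Collect$ has total influence at least $\theta k/2$ on average over $Y$.
By Lemma~\ref{lem:key}, the size of the output has conditional expectation at least $c_1\theta k/2$.
This size is at most $k^2$, so it is at least $c_1\theta k/4$ with conditional probability at
least $c_1\theta/(4k)$.
Consequently, given that Step~(a) succeeds, Step~(b) ends with $|J|\ge c_1\theta k/4$ with
probability at least $1-e^{-c_1\lambda\theta/4}\ge c_1\lambda\theta/8$. Altogether,
\[
 \E\min\{|J|,k\}\ge
 \E\Bigl[\frac{\theta^2}8\cdot\frac{c_1\lambda\theta}8\cdot\frac{c_1\theta k}4\Bigr]
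 =\Omega\bigl(\lambda k^2b_m(r)\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mono}, $T=S\cap C$ holds throughout, and the output is $S$.
Fewer than $t$ rounds get past Step~(a), and fewer than $t$ elements are found in all rounds together.
If there are $L$ rounds, Lemma~\ref{lem:key} bounds the number of calls by
\begin{equation}\label{eq:cost}
 2n+\Order(L+t\lceil\lambda k\rceil+t\log n)=2n+\Order(L+\lambda n+t\log n).
\end{equation}

Divide the wide rounds into consecutive phases $0,1,2,\dots$.
A phase ends when it has added at least $k$ elements to $C$, or when the wide rounds are over.
There are at most $t/k+1$ phases.
As long as $m-2r\ge\alpha w$, we have $b_{m-1}(r)/b_m(r)=1+(m-2r)/m\ge1+\alpha/k$.
By \eqref{eq:basic}, every round of phase $i$ therefore has
\[
 k\,b_m(r)\ge(1+\alpha/k)^{ik}\,k\,b_n(r)\ge(1+\alpha)^i/N.
\]
The sum of $\min\{|J|,k\}$ over the rounds of a phase is less than $2k$.
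By Lemma~\ref{lem:round}, each term has conditional expectation
$\Omega(\min\{1,\lambda k(1+\alpha)^i/N\})$.
So phase $i$ has $\Order(k+(1+\alpha)^{-i}N/\lambda)$ rounds in expectation.
If there is a wide round, then $k\le t$ by \eqref{eq:wide}.
Hence the expected number of wide rounds is $\Order(t+N/\lambda)$.

Next consider a round that is not wide.
If $\tau<\alpha w$, then $\tau^2/m\le\alpha w^2/n\le2\alpha\ln N$, and \eqref{eq:tail} gives
$\beta_m\ge c_0N^{-1/4}$.
Otherwise $\tau<4\sqrt n$ and $m=2r+\tau\ge\alpha n$, so $\beta_m=\Omega(1)$.
By Lemma~\ref{lem:round} and \eqref{eq:basic}, the expected number of these rounds is
$\Order(tN^{1/4})=\Order(\sqrt{nN})$.

Since $N/\lambda=\max\{N,\sqrt{nN}\}$ and $\lambda n\le\sqrt{nN}$, the stated bound follows
from \eqref{eq:cost}.
Finally, $t\log n\le\sqrt{2n\ln N}\log n$ is $o(n)$ if $N\le n$, and is $\Order(N)$ otherwise.
\end{proof}

\subsection{Remarks on Theorem~\ref{thm:main}}
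\subsubsection{The parameter $t$ need not be known}
\begin{corollary}
There is a zero-error algorithm which is not given $t$ and which solves Problem~\ref{prob}
with $\Order(n+N(n,t))$ expected calls whenever $f$ is $t$-strict.
\end{corollary}
\begin{proof}
For $q=n,2n,4n,\dots$, run Algorithm~\ref{alg:main} with the largest $t'$ such that
$N(n,t')\le q$, if there is one. Abort the run after $cq$ calls, where $c$ is a large constant.
Accept only if the completion step finds a witness for every remaining element.
An accepted output is correct by Lemma~\ref{lem:mono}(ii), whatever $t'$ is.
Once $q\ge N(n,t)$, we have $t'\ge t$, and each run accepts with probability at least $3/4$
by Markov's inequality. The expected costs of these runs form a convergent geometric series.
\end{proof}

\subsubsection{Minimization}
Algorithm~\ref{alg:main} spends polynomial time per oracle call, and $N$ is polynomial in $n$
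when $t=\Order(\sqrt{n\log n})$.
In that range $g$ can therefore be minimized in expected polynomial time.
Theorem~\ref{thm:N} shows that the range cannot be enlarged.

\section{Lower bounds for randomized algorithms}\label{sec:lower}
\subsection{The term $N$ is necessary}
\begin{theorem}\label{thm:N}
Suppose that an algorithm makes at most $q$ oracle calls, and solves Problem~\ref{prob} with
probability at least $2/3$ whenever $f$ is $t$-strict. Then $q\ge N/3-1$.
The same bound holds for finding a minimizer of $g$.
\end{theorem}
\begin{proof}
Let $f(X)=\varphi(|X|)$, where $\varphi(x)=-\mathrm{dist}(x,[r+1,r+1+t])^2$ is concave.
For incomparable $X,Y$, concavity gives $\Phi_f(X,Y)\ge0$, with equality only if $\varphi$ is
affine on $[\,|X\cap Y|,|X\cup Y|\,]$. This forces $|X\sd Y|\le t$, so $f$ is $t$-strict.
Since $r+t+2\ge n-r$, the function $f$ is nonzero on at most a $2/N$ fraction of all sets.

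Draw $S$ uniformly, and fix the random bits of the algorithm.
Consider its at most $q$ queries and its output when every answer is $0$.
With probability at least $1-2q/N$, the function $f\circ\sigma_S$ vanishes on all these queries.
By Lemma~\ref{lem:unique}, that output is canonical with probability at most $2/2^n\le2/N$.
So the success probability is at most $2(q+1)/N$, which gives the bound.
Every minimizer of $f$ is $\emptyset$ or $V$, so every minimizer of $g$ is a canonical set.
\end{proof}

\subsection{Exactly $2n$ calls for strictly submodular functions}
\begin{theorem}\label{thm:2n}
Consider Problem~\ref{prob} for strictly submodular $f$, even of degree two with integer values.
For no $\rho>1/2$ is there an algorithm that makes at most $2n-1$ calls and succeeds with
probability at least $\rho$ on every instance.
Every zero-error algorithm has worst-case expected cost at least $2n$.
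\end{theorem}

Let $V=\{1,\dots,n\}$. List the subsets of size at most two as $A_1,\dots,A_M$:
first $\emptyset$, then the singletons in increasing order, and then the pairs $\{u,v\}$ in
nondecreasing order of $u+v$.
Let $x_A(X)$ be $1$ if $A\subseteq X$ and $0$ otherwise.
Given $\mathcal Q\subseteq2^V$, call $A_i$ {\em basic} if the restriction of $x_{A_i}$ to
$\mathcal Q$ is not a linear combination of the restrictions of $x_{A_1},\dots,x_{A_{i-1}}$.
A pair {\em crosses} a set $U$ if exactly one of its elements is in $U$.
The next lemma uses the familiar fact that standard monomials are closed under division
(cf.~\cite{ARS}).

\begin{lemma}\label{lem:cut}
If $|\mathcal Q|<2n$, there is a set $\emptyset\ne U\subsetneq V$ that no basic pair crosses.
\end{lemma}
\begin{proof}
If $\{v\}$ is not basic, then on $\mathcal Q$ the function $x_{\{v\}}$ is a combination of
$1$ and the functions $x_{\{v'\}}$ with $v'<v$.
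Multiplying by $x_{\{u\}}$ shows that no pair $\{u,v\}$ is basic.
Suppose that the basic pairs form a connected graph on $V$.
Then $\emptyset$, all $n$ singletons and at least $n-1$ pairs are basic.
This gives $2n$ linearly independent functions on $\mathcal Q$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2n}]
For each $\mathcal Q$ with $|\mathcal Q|<2n$, fix a set $U$ as in Lemma~\ref{lem:cut}.
Let $\Gamma$ be the set of indices of the pairs that cross $U$. For $j\in\Gamma$, write
\begin{equation}\label{eq:dep}
 x_{A_j}=\sum_{i<j,\ A_i\text{ basic}}\gamma_{ij}\,x_{A_i}\quad\text{on }\mathcal Q,
\end{equation}
with rational $\gamma_{ij}$.
Let $\Delta$ be a positive common denominator of these coefficients over all $\mathcal Q$.

Let $e_i(S)=-1$ if $A_i$ is a pair that does not cross $S$, and $e_i(S)=1$ otherwise.
For $z\in\mathbb Z^M$, put
\[
 g_{S,z}=\sum_{i=1}^Me_i(S)\,\Delta^iz_i\,x_{A_i}.
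\]
If all $z_i$ are positive, every quadratic coefficient of $g_{S,z}\circ\sigma_S$ is negative,
so this function is strictly submodular.
For a large integer $K$, draw $S\subseteq V$ and $z_i\in\{1,\dots,K^{M-i}\}$ uniformly and independently.

Define $\iota_{\mathcal Q}(S,z)=(S\sd U,z')$, where $z'_i=z_i$ if $A_i$ is not basic, and
\[
 z'_i=z_i+2e_i(S)\sum_{j\in\Gamma,\ j>i}e_j(S)\,\Delta^{j-i}\gamma_{ij}\,z_j
\]
if $A_i$ is basic. Replacing $S$ by $S\sd U$ changes the sign $e_j$ exactly when $j\in\Gamma$.
Hence $\iota_{\mathcal Q}$ is an involution of $2^V\times\mathbb Z^M$, and by \eqref{eq:dep}
it preserves the values of $g_{S,z}$ on $\mathcal Q$.
On the sample space we have $z'_M=z_M$ and $|z'_i-z_i|\le BK^{M-i-1}$ for $i<M$, where the
integer $B$ depends only on $n$.
So, apart from a fraction at most $2BM/K$ of the samples, $\iota_{\mathcal Q}(S,z)$ lies in
the sample space for every $\mathcal Q$.

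Fix the random bits of an algorithm, and call a run {\em short} if it makes fewer than $2n$ calls.
Map each nonexceptional sample with a short correct run to its image under
$\iota_{\mathcal Q}$, where $\mathcal Q$ is the query set of the run.
The run on the image is the same. So the image determines $\mathcal Q$, and the map is injective.
The output on the image is wrong, by Lemma~\ref{lem:unique}.
Averaging over the random bits gives
\[
 \Pr[\text{short and correct}]\le\Pr[\text{short and wrong}]+2BM/K.
\]
If all runs are short, the success probability is at most $1/2+BM/K$.
If the algorithm never errs, a run is short with probability at most $2BM/K$.
Both claims follow by letting $K\to\infty$.
\end{proof}

A strictly submodular function is $t$-strict for every $t$.
Also, a zero-error algorithm stopped at three times its expected cost succeeds with
probability at least $2/3$.
Theorems~\ref{thm:main}, \ref{thm:N} and~\ref{thm:2n} thus give the following.
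\begin{corollary}
For all $1\le t\le n-1$, the bounded-error and zero-error query complexities of
Problem~\ref{prob} for $t$-strict functions are $\Theta(n+N)$.
If $N=o(n)$, the zero-error complexity is $(2+o(1))n$.
\end{corollary}

\section{Finding a canonical set deterministically}\label{sec:det}
Let $D(n,t)$ be the deterministic query complexity of Problem~\ref{prob} for $t$-strict functions.
In this section we count oracle calls only.
\begin{theorem}\label{thm:det}
For all $1\le t\le n-1$,
\[
 \max\{2n,2^{t/2}\}\le D(n,t)\le2n+\Order(2^t).
\]
If $t\to\infty$ and $t=o(n)$, then $D(n,t)\le2n+2^{t/2+o(t)}$.
\end{theorem}
\begin{proof}
{\em Lower bound.} The bound $2n$ follows from Theorem~\ref{thm:2n}.
Suppose that an algorithm makes at most $2^{t/2}$ calls.
Let $\mathcal Q$ be its query set and $T$ its output when all answers are $0$.
If $|X\sd Y|>t$ and $S$ is uniform, then $X\sd S$ and $Y\sd S$ are comparable with
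probability at most $2^{-t}$.
Since $\binom{|\mathcal Q|}22^{-t}<1/2$ and $n\ge2$, there is a set $S\notin\{T,V\setminus T\}$
such that $\mathcal Q'=\{X\sd S\mid X\in\mathcal Q\}$ has no comparable pair at distance
greater than $t$. Define
\begin{align*}
 f(X)={}&-|\{A\subseteq X\mid A\text{ is contained in no member of }\mathcal Q'\}|\\
        &-|\{A\supseteq X\mid A\text{ contains no member of }\mathcal Q'\}|,
\end{align*}
where $A$ ranges over subsets of $V$.
This function vanishes on $\mathcal Q'$.
It is a sum of submodular terms of the forms $-\mathbf 1[A\subseteq X]$ and $-\mathbf 1[A\supseteq X]$.
Let $X,Y$ be incomparable with $|X\sd Y|>t$.
By the choice of $S$, either $X\cup Y$ is contained in no member of $\mathcal Q'$, or
$X\cap Y$ contains no member of $\mathcal Q'$.
The corresponding term contributes $1$ to $\Phi_f(X,Y)$.
So $f$ is $t$-strict, and the algorithm fails on $f\circ\sigma_S$ by Lemma~\ref{lem:unique}.

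{\em Upper bounds.} We enlarge $C$ one element at a time until $|C|=t$, and then perform the
completion step.
By Lemma~\ref{lem:mono}(i), $F_C$ is not constant on the subsets of any $(t-|C|+1)$-element
subset of $W$. Exhaustive search thus finds all the required witnesses with $\Order(2^t)$ calls in total.

Now let $t\to\infty$ and $t=o(n)$. Put $\ell=\min\{n-t,t^2\}$, so that $t=o(\ell)$, and take
$B\subseteq W$ with $|B|=\ell$.
We claim that there is a family $\mathcal Q\subseteq2^B$ of size $2^{t/2+o(t)}$ such that,
for every $S'\subseteq B$, some $X,Y\in\mathcal Q$ satisfy
\[
 X\subseteq S',\qquad Y\subseteq B\setminus S',\qquad |X|+|Y|=t.
\]
For $S'=S\cap B$, Lemma~\ref{lem:mono}(i) then gives $F_C(X)<F_C(Y)$.
So evaluating $F_C$ on $\mathcal Q$ and performing one binary search yields a witness.
Doing this $t-1$ times gives the stated bound.

To prove the claim, assume by symmetry that $\rho=|S'|/\ell\le1/2$.
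Let $\psi(x)=1/\log_2(1/x)$.
Put $a=0$ if $\rho<1/4$, and $a=\lfloor t\psi(\rho)/2\rfloor$ otherwise. Then
\[
 \rho^a\ge2^{-t/2},\qquad(1-\rho)^{t-a}\ge2^{-t/2-1},
\]
with the convention $0^0=1$. For $\rho<1/4$ this holds because $3/4>2^{-1/2}$.
For $\rho\ge1/4$ it holds because $\psi$ is convex on $[1/4,3/4]$, which gives
$\psi(\rho)+\psi(1-\rho)\ge2$.
For $j\le t$, a uniform $j$-element subset of $B$ lies in a given set of density $x\ge1/4$
with probability at least $(x-t/\ell)^j\ge x^j2^{-o(t)}$.
Thus uniform sets of sizes $a$ and $t-a$ are suitable as $X$ and $Y$, respectively, each with
probability at least $2^{-t/2-o(t)}$.
Draw $2^{t/2+o(t)}$ independent sets of each size $0,\dots,t$.
A union bound over the at most $2^{t^2}$ sets $S'$ proves the claim.
\end{proof}

\section{Concluding Remark}\label{sec:concl}
A canonical set can be found with $(2+o(1))n$ oracle calls under a much weaker assumption
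than strict submodularity. The threshold for a linear number of calls is
$t=(1+o(1))\sqrt{2n\ln n}$ with randomization, and $t=(2+o(1))\log_2n$ without it.

The $t$-strict classes exhaust the inseparable submodular functions, but they contain no
separable ones. Sharp bounds for direct sums of $t$-strict functions over an unknown
partition remain open. So does the exponent of $D(n,t)$ for general $t$ proportional to $n$.

\appendix
\section{Supplemental Proof for Section~\ref{sec:round}}\label{apx}
\begin{proof}[Proof of Lemma~\ref{lem:subcube}]
Let $\Lambda=\{\lceil m/2\rceil,\dots,m-r\}$, and let $\theta_j=\E[\theta\mid |Z|=j]$ for $j\in\Lambda$.
We bound $\sum_j\theta_j$ from below and then apply H\"older's inequality.

Condition on $|Z|=j$. Draw $v\in R$ and $A\subseteq R\setminus\{v\}$ uniformly, and consider
the edge in direction $v$ with lower end $(Z\setminus R)\cup A$.
Then $\theta_j$ is $k$ times the probability that exactly one end of this edge is in $\mathcal U$.
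The lower end has size $j-\xi+\zeta$, where $\xi=|Z\cap R|$ is hypergeometric and
$\zeta=|A|$ is an independent $\mathrm{Bin}(k^2-1,1/2)$ variable.
Given that this size is $i$, the edge is uniform among the edges between levels $i$ and $i+1$,
by invariance under permutations of $W$. Hence
\begin{equation}\label{eq:thetaj}
 \theta_j=k\sum_{i=0}^{m-1}\Pr[\zeta-\xi=i-j]\,(a_{i+1}-a_i),
\end{equation}
and all terms are nonnegative.

By \eqref{eq:wide}, we have $0\le\E\xi-k^2/2\le k^2\tau/(2m)\le k$.
The variance of $\xi$ is at most $k^2/4$.
By Chebyshev's inequality, $|\xi-k^2/2|\le2k$ with probability at least $3/4$.
For such $\xi$ and for $|i-j|\le k$, the integer $i-j+\xi$ is within $3k$ of $k^2/2$.
It belongs to $\{0,\dots,k^2-1\}$ because $k\ge7$.
By \eqref{eq:local}, $\zeta$ takes this value with probability $\Omega(1/k)$.
Thus the coefficient of $a_{i+1}-a_i$ in \eqref{eq:thetaj} is $\Omega(1)$ whenever $|i-j|\le k$.
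Since $|\Lambda|\ge\tau/2\ge k$, each $i\in\Lambda$ is within distance $k$ of at least $k$
members of $\Lambda$. Summing over $j$ gives
\begin{equation}\label{eq:sumtheta}
 \sum_{j\in\Lambda}\theta_j=\Omega\bigl(k\,(a_{m-r}-a_{\lceil m/2\rceil})\bigr)=\Omega(k).
\end{equation}

Next, for $m/2<j\le m$,
\[
 \frac{b_m(j-1)}{b_m(j)}=\frac j{m-j+1}\ge1+\frac{2j-m-1}m\ge1.
\]
For $j\ge m/2+\tau/4$, this ratio is at least $1+\tau/(4m)\ge1+\alpha/(4k)$.
If $m-r-i\in\Lambda$, then $i\le\tau/2$, so at least $i/2$ of the steps from level $m-r$ down
to level $m-r-i$ have such a ratio.
Therefore $b_m(m-r-i)\ge b_m(r)(1+\alpha/(4k))^{i/2}$, and summing a geometric series yields
\begin{equation}\label{eq:sumb}
 \sum_{j\in\Lambda}b_m(j)^{-1/3}=\Order\bigl(k\,b_m(r)^{-1/3}\bigr).
\end{equation}
By Jensen's and H\"older's inequalities, together with \eqref{eq:sumtheta} and \eqref{eq:sumb},
\[
 \E[\theta^4]\ge\sum_{j\in\Lambda}b_m(j)\,\theta_j^4
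 \ge\frac{\bigl(\sum_{j\in\Lambda}\theta_j\bigr)^4}{\bigl(\sum_{j\in\Lambda}b_m(j)^{-1/3}\bigr)^3}
 =\Omega\bigl(k\,b_m(r)\bigr).\qedhere
\]
\end{proof}
\end{document}
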